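# Lossless Multiple Release on Partial Orders: Two Parameters Are Free, Three Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersson et al. (2025) proved that additive noise mechanisms can be released at many privacy levels *losslessly*: every analyst receives the usual output distribution, and colluding analysts learn no more than the most trusted among them. Their levels are totally ordered. Clearance levels in multi-level security are only partially ordered, and different levels may call for different queries and differently shaped noise.

We determine the finite partial orders on which lossless multiple release is always possible. They are exactly the orders that contain no *crown*. On these orders one algorithm handles every coherent family of mechanisms, additive or not. This covers all clearance systems with two ordered parameters. On any other order, some family of Gaussian mechanisms cannot be released without exceeding its privacy budgets.

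With three parameters we prove that no constant factor increase of the budgets suffices, although a constant factor suffices on a chain for arbitrary mechanisms. We also show that the overhead for Gaussian mechanisms is $(\log n)^{\Theta(k)}$ for a fixed number $k\ge4$ of parameters with $n$ values each, and $2^{\Theta(k)}$ for the Bell–LaPadula lattice with $k$ compartments.

## 1 Introduction

*Differential privacy* (Dwork et al., 2006) limits what a released statistic reveals about one individual. When several analysts receive releases from the same dataset, the limit has to hold for what they can learn together.

**Motivation.** Andersson et al. (2025) motivate multiple release by the security model of Bell and LaPadula (1976), with labels ranging from *public* to *top secret*. In that model a clearance also includes a set of compartments, so clearances form a lattice (Denning, 1976). Partial orders arise whenever access has more than one dimension, such as accuracy together with a time horizon, a region, or a position in an organization. Analysts with incomparable clearances have different workloads, so they may be served by different factorization mechanisms (Li et al., 2015).

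**Multiple releases.** Suppose each clearance level has its own mechanism, and a higher level can simulate each lower level separately. We would like it to be able to simulate all of them together. A group of analysts whose clearances are all at most $\ell$ would then learn only what level $\ell$ is entitled to. We ask which orders allow this, and what the other orders cost.

**Baseline.** Independent runs can multiply the privacy budget by the number of levels. On a chain, budget doubling (Ligett et al., 2017) reduces this factor to a constant for any mechanism, so losslessness improves a constant. We will see that on partial orders even the constant is unavailable.

### 1.1 Related Work

Koufogiannis et al. (2016) gave lossless gradual release for Laplace and Gaussian noise and conjectured that the phenomenon is intrinsic to differential privacy. Ligett et al. (2017) and Whitehouse et al. (2022) applied it to accuracy-first analysis. Andersson et al. (2025) allowed requests in any order and any i.i.d. noise satisfying a convolution preorder. Wang et al. (2026) treated further mechanisms and showed that the discrete Gaussian need not satisfy this preorder. All of these works order the levels by a single number.

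Xiao et al. (2023) compute the information common to two Gaussian mechanisms. Zhang and He (2023) reuse noisy views across analysts. Taylor et al. (2026) optimize sequential releases under collusion, measuring leakage by mutual information. These works do not ask which orders permit lossless release.

The closest mathematical precedents are in dilation theory. Two commuting contractions have a commuting unitary dilation (Andô, 1963), while three need not (Parrott, 1970). Davidson (1995) studied the corresponding question for finite orders. Exact simulation of Gaussian mechanisms is a problem of that type, and we regard that special case as essentially his. Our positive result covers general mechanisms, and our converse needs only a numerical privacy guarantee.

A recent preprint (arXiv:2612.33651) shows that von Neumann's inequality for three commuting contractions fails with every constant. The privacy analogue of that inequality compares a coalition with its superior separately in every direction of the data. A privacy budget compares only their two worst cases, which is an easier requirement to meet. We therefore need a different construction, and we do not use that result. Our upper bound for many parameters parallels Proposition 3.1 of Hartz (2023).

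In probability, cycles obstruct the gluing of consistent marginals (Vorob'ev, 1962), and martingales with prescribed marginals need not exist on partial orders (Juillet, 2016).

### 1.2 Basic Technique

Andersson et al. sample a new release conditionally on its two neighbors in the chain. Their step still works on a partial order if the new level has a *greatest* released level below it and a *least* released level above it. A two-dimensional grid can be filled in so that this always holds.

To see what can go wrong, give each of three analysts one count with standard Gaussian noise. Give each pair of analysts a supervisor who receives both counts, also with unit variances. Let the supervisors' noise correlations be $0.99$, $0.99$ and $-0.99$. Each supervisor can simulate either subordinate. If the subordinates are to add nothing to what the supervisor knows, their noise must essentially copy the supervisor's. But no three random variables have these correlations. The general form of this pattern is as follows.

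**Definition 1.1 (Crown).** A *crown* of length $r\ge2$ in a partial order consists of levels $q_1,\dots,q_r$ and $t_1,\dots,t_r$, indexed modulo $r$, such that

1. $q_j\le t_i$ if and only if $j\in\{i,i+1\}$, and
2. no level is both $\ge q_j$ for two indices $j$ and $\le t_i$ for two indices $i$.

For $r\ge3$ the second condition follows from the first.

**Our contributions.** The *price* $\Pi(L)$ of an order $L$ is the worst-case factor by which the zCDP budgets of Gaussian mechanisms on $L$ must grow to withstand collusion. A family is *coherent* if the post-processings from higher to lower levels compose consistently. Section 2 gives both definitions. We write $[n]=\{1,\dots,n\}$ and order products coordinatewise.

**Theorem 1.2 (Characterization).** *For a nonempty finite partial order $L$, the following are equivalent.*

1. *$L$ contains no crown.*
2. *Every coherent family of mechanisms on $L$ has a lossless multiple release.*
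3. *$\Pi(L)=1$.*

**Theorem 1.3 (Two and three parameters).** *$\Pi([n]^2)=1$ for every $n$, whereas $\Pi([n]^3)\to\infty$ as $n\to\infty$.*

**Theorem 1.4 (Many parameters).** *For fixed $k\ge4$,*
$$\Omega\Big(\big(\tfrac{\log n}{\log\log n}\big)^{\lfloor k/2\rfloor-1}\Big)\le \Pi([n]^k)\le O\big((\log n)^{2k-4}\big).$$
*For the Bell–LaPadula lattice with $n\ge1$ ranks and $k\ge1$ compartments,*
$$2^{k/16-O(\sqrt k)}\le \Pi([n]\times\{0,1\}^k)\le (4/3)^{k-1}.$$

The lower bounds hold against all joint distributions of the releases, Gaussian or not.

## 2 Threat Model and Goals

Let $L$ be a finite partial order of clearance levels. Level $\ell$ has a mechanism $\mathcal M_\ell$. The family is public and fixed in advance, while requests may arrive in any order. All spaces are standard Borel, and a *kernel* is a randomized map.

A *multiple release* maps a dataset $x$ to jointly distributed outputs $(Y_\ell)_{\ell\in L}$ with $Y_\ell\sim\mathcal M_\ell(x)$. An adversary of clearance $\ell$ sees any part of $Y_{\le\ell}=(Y_j)_{j\le\ell}$.

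**Definition 2.1 (Lossless multiple release).** A multiple release is *lossless* if, for each $\ell$, the conditional law of $Y_{\le\ell}$ given $Y_\ell$ is given by a kernel that does not depend on $x$.

On a chain this is the notion of Andersson et al. It transfers every privacy guarantee that is closed under post-processing from $\mathcal M_\ell$ to $Y_{\le\ell}$.

**Definition 2.2 (Coherent family).** The family is *coherent* if there are kernels $K_{\ell\to j}$ for $j<\ell$ such that $\mathcal M_j=K_{\ell\to j}\circ\mathcal M_\ell$, and $K_{j\to i}\circ K_{\ell\to j}=K_{\ell\to i}$ whenever $i<j<\ell$.

For example, let $\mathcal M_\ell$ add noise with law $\mathcal D_\ell$ to a vector $f(x)$, where $\mathcal D_j=\mathcal D_\ell*\mathcal C_{\ell,j}$ for $j<\ell$. The noise coordinates may be dependent. Suppose the characteristic functions are nonzero on a dense set, as they are for Laplace, Gaussian and Poisson noise. Dividing them gives $\mathcal C_{\ell,j}*\mathcal C_{j,i}=\mathcal C_{\ell,i}$, so the family is coherent.

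**Gaussian families.** For the quantitative results, a dataset is a histogram $x\in\mathbb N^N$ over $N$ *items*. Neighboring datasets differ by one in one coordinate. A mechanism is *$\rho$-zCDP* if the Rényi divergence of each order $\alpha>1$ between its outputs on neighbors is at most $\alpha\rho$. These budgets add under composition (Bun and Steinke, 2016).

A *Gaussian family* has
$$\mathcal M_\ell(x)=A_\ell x+\mathrm N(0,I),\qquad P_\ell=A_\ell^{\mathsf T}A_\ell .$$
It is *monotone* if $P_j\preceq P_\ell$ whenever $j\le\ell$. The exact zCDP budget of $\mathcal M_\ell$ is $\rho_\ell=\frac12\max_z(P_\ell)_{zz}$. Linear queries with any nonsingular Gaussian noise take this form after an invertible change of output coordinates.

**Lemma 2.3.** *Every monotone Gaussian family is coherent.*

*Proof.* For $j\le\ell$ put $T_{j,\ell}=A_jA_\ell^+$, where $A_\ell^+$ is the pseudoinverse. Monotonicity gives $\|T_{j,\ell}\|\le1$ and $T_{j,\ell}A_\ell=A_j$. It also gives $T_{i,j}T_{j,\ell}=T_{i,\ell}$ for $i\le j\le\ell$. Hence the kernels $y\mapsto T_{j,\ell}y+\mathrm N(0,I-T_{j,\ell}T_{j,\ell}^{\mathsf T})$ satisfy Definition 2.2. ∎

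**Definition 2.4 (Price).** $\Pi(L)$ is the infimum of all $C$ such that every monotone Gaussian family on $L$ has a multiple release in which $Y_{\le\ell}$ is $C\rho_\ell$-zCDP for every $\ell$.

We always have $1\le\Pi(L)\le|L|$.

## 3 Lossless Multiple Release on Crown-Free Orders

Let $\hat L$ be $L$ with a new least element $\bot$ and a new greatest element $\top$. Let $Y_\bot$ be constant, and put $Y_\top=x$ and $K_{\top\to\ell}=\mathcal M_\ell$. A coherent family remains coherent on $\hat L$.

An *insertion order* lists $\hat L$, beginning with $\bot$ and $\top$, so that every later level $\ell$ has

- a greatest element $\ell^-$ among the earlier levels below it, and
- a least element $\ell^+$ among the earlier levels above it.

Starting from a value $y^+$, draw $y\sim K_{\ell^+\to\ell}(y^+)$ and then $y^-\sim K_{\ell\to\ell^-}(y)$. The *bridge* $B_\ell(y^+,y^-)$ is the conditional law of $y$ given $(y^+,y^-)$. It is a kernel of these two values alone.

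> **Algorithm 1** $\operatorname{Release}(\ell)$
>
> **Parameters:** a coherent family and an insertion order. Initially only $Y_\bot$ and $Y_\top$ are stored.
>
> 1. If $Y_\ell$ is stored, return it.
> 2. Let $y^+=\operatorname{Release}(\ell^+)$ and $y^-=\operatorname{Release}(\ell^-)$. These calls are internal.
> 3. Sample $Y_\ell\sim B_\ell(y^+,y^-)$ with fresh randomness, store it and return it.

The algorithm draws at most one bridge sample per level. The joint law of its outputs does not depend on the order of the requests.

**Lemma 3.1.** *Algorithm 1 is a lossless multiple release.*

*Proof.* Generate the levels in insertion order. We maintain two invariants on the levels generated so far, for every $x$.

- (I1) For $i<j$, the conditional law of $Y_i$ given $Y_j$ is $K_{j\to i}(Y_j)$.
- (I2) For each $j$, the conditional law of $Y_{\le j}$ given $Y_{\ge j}$ is $G_j(Y_j)$, for a kernel $G_j$ that does not depend on $x$.

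Both hold on $\{\bot,\top\}$. At the end, (I1) with $j=\top$ gives the marginals, and (I2) gives losslessness.

Consider the insertion of $\ell$. The earlier levels comparable to $\ell$ are exactly those $\ge\ell^+$ and those $\le\ell^-$. Before the insertion, the invariants show that
$$Y_{\ge\ell^+}\to Y_{\ell^+}\to Y_{\ell^-}\to Y_{\le\ell^-}$$
is a Markov chain whose last two transitions are $K_{\ell^+\to\ell^-}$ and $G_{\ell^-}$. By coherence, $K_{\ell^+\to\ell^-}=K_{\ell\to\ell^-}\circ K_{\ell^+\to\ell}$. Sampling the bridge therefore produces the Markov chain
$$Y_{\ge\ell^+}\to Y_{\ell^+}\to Y_\ell\to Y_{\ell^-}\to Y_{\le\ell^-},$$
whose last three transitions are $K_{\ell^+\to\ell}$, $K_{\ell\to\ell^-}$ and $G_{\ell^-}$. This proves (I2) at $\ell$. Together with coherence, it also proves (I1) for every pair involving $\ell$.

It remains to check (I2) at an earlier level $j$. If $j>\ell$, then $\ell^-,\ell^+\le j$, and we append the bridge to $G_j$. If $j<\ell$, then $\ell^-,\ell^+\ge j$. In that case $Y_\ell$ is computed from the old $Y_{\ge j}$ and fresh randomness, so conditioning on it as well changes nothing. If $j$ and $\ell$ are incomparable, the statement is unaffected. ∎

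**Corollary 3.2.** *Let $H$ be a rooted tree, ordered with ancestors above descendants. Every coherent family on $H\times[n]$ has a lossless multiple release. In particular this holds on $[n]^2$.*

*Proof.* Visit the nodes with parents before children. At node $v$, list $(v,1),\dots,(v,n)$. Then $(v,i)^-=(v,i-1)$ and $(v,i)^+=(\operatorname{parent}(v),i)$, with $\bot$ and $\top$ used when these do not exist. This is an insertion order. Taking $H$ to be a path gives $[n]^2$. ∎

For general orders we use the theorem of Kelly and Rival (1974) that a finite lattice with no crown of length at least three is dismantlable. In particular, such a lattice has an element with at most one upper cover and at most one lower cover.

**Lemma 3.3.** *If $L$ contains no crown, it has an insertion order.*

*Proof.* Two elements of $\hat L$ with two distinct minimal upper bounds would give a crown of length two in $L$. So $\hat L$ is a lattice. It has no longer crown either, since no crown uses $\bot$ or $\top$.

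We claim that a crown-free lattice with at least three elements has an element with exactly one upper and exactly one lower cover. The Kelly–Rival element qualifies unless it is the minimum or the maximum. Suppose it is the minimum, the other case being symmetric. It has only one upper cover, so removing it leaves a crown-free lattice. If two elements remain, the original lattice was a chain and the claim is clear. Otherwise induction gives a suitable element, whose covers are unchanged when the minimum is restored.

Removing an element with exactly one cover on each side leaves a crown-free sublattice. Repeat until only $\bot$ and $\top$ remain, and reverse the order of removal. ∎

### 3.1 Crowns Force a Loss

Our lower bounds use the Hammersley–Chapman–Robbins argument, which Nikolov and Tang (2024) also use for unbiased private estimation. Norms and inner products of random variables are taken in $L^2$ of the whole release on the dataset $x=0$.

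**Lemma 3.4.** *Suppose $Y_{\le\ell}$ is $\rho$-zCDP, and let $z$ be an item. There is a random variable $S$ with $\|S\|^2\le e^{2\rho}-1$ such that every square-integrable function $W$ of $Y_{\le\ell}$ satisfies*
$$\langle S,W\rangle=\mathbb E_{x=e_z}W-\mathbb E_{x=0}W.$$

*Proof.* Let $S+1$ be the likelihood ratio of $Y_{\le\ell}$ between the datasets $e_z$ and $0$. The divergence of order two is $\ln(1+\|S\|^2)$. ∎

**Lemma 3.5.** *If $L$ contains a crown, then $\Pi(L)>1$.*

*Proof.* Let the crown have length $r$. Put $\theta=1-1/(2r^2)$, $s_1=\dots=s_{r-1}=1$ and $s_r=-1$. Fix $\delta>0$. On histograms with $r$ items, let $\mathcal N_i$ release $\delta(x_i,x_{i+1})$ plus Gaussian noise with unit variances and correlation $s_i\theta$.

If $\ell\le t_i$, let $\mathcal M_\ell$ release those coordinates $j$ of $\mathcal N_i$ for which $q_j\le\ell$. This is well defined: when there are two such coordinates, Definition 1.1 makes $i$ unique. If $\ell$ is below no $t_i$, let $\mathcal M_\ell(x)=\delta x+\mathrm N(0,(1-\theta)I)$. Lower levels are obtained from higher ones by dropping coordinates and adding Gaussian noise, so the family is monotone. The budget at $t_i$ is $\rho=\delta^2/(2(1-\theta^2))$.

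Take $C>\Pi(L)$ and a release as in Definition 2.4. Write $Z_j=Y_{q_j}$. Fix $i$ and write $(U,U')=Y_{t_i}$. Apply Lemma 3.4 at $t_i$ to items $i$ and $i+1$, and divide by $\delta$. This gives $S$ and $S'$, of squared norm at most $(e^{2C\rho}-1)/\delta^2$, with
$$\langle S,U\rangle=\langle S,Z_i\rangle=\langle S',U'\rangle=\langle S',Z_{i+1}\rangle=1,$$
$$\langle S,U'\rangle=\langle S,Z_{i+1}\rangle=\langle S',U\rangle=\langle S',Z_i\rangle=0.$$
Their projections onto the span of $U$ and $U'$ are
$$S_0=\frac{U-s_i\theta U'}{1-\theta^2},\qquad S_0'=\frac{U'-s_i\theta U}{1-\theta^2},$$
each of squared norm $1/(1-\theta^2)$. Hence $\|S-S_0\|$ and $\|S'-S_0'\|$ are at most $\eta$, where
$$\eta^2=\frac{e^{2C\rho}-1}{\delta^2}-\frac1{1-\theta^2}.$$

Since $U=S_0+s_i\theta S_0'$, we get $\langle U,Z_i\rangle\ge1-2\eta$. Both variables have norm one, so $\|U-Z_i\|\le2\sqrt\eta$. Likewise $\|U'-Z_{i+1}\|\le2\sqrt\eta$. As $\|U-s_iU'\|=1/r$, it follows that
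$$\|Z_i-s_iZ_{i+1}\|\le 1/r+4\sqrt\eta.$$
Going around the crown leads from $Z_1$ to $-Z_1$, so $2\le1+4r\sqrt\eta$. As $\delta\to0$, $\eta^2$ tends to $(C-1)/(1-\theta^2)$. Therefore $C\ge1+(1-\theta^2)/(4r)^4$. ∎

*Proof of Theorem 1.2.* Lemmas 3.1 and 3.3 give (1)⇒(2). Lemma 2.3 and post-processing give (2)⇒(3). Lemma 3.5 gives (3)⇒(1). ∎

## 4 Extending to Three Parameters

Corollary 3.2 proves the first half of Theorem 1.3. For the second half we need many overlapping crowns, together with a monotone family whose budgets stay small. We first reduce this to a combinatorial problem.

### 4.1 Lower Bounds as a Blackbox

Take a $\Delta$-regular bipartite graph between *queries* and *items*, with $\Delta\ge2$. Give each query $q$ a level $\operatorname{lo}(q)$ and each item $z$ a level $\operatorname{hi}(z)$, so that $\operatorname{lo}(q)\le\operatorname{hi}(z)$ on every edge. Let $D$ be the set of levels that are at most some $\operatorname{hi}(z)$.

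An edge $(q,z)$ is *active* at $\ell\in D$ if $\operatorname{lo}(q)\le\ell$. A *schedule* declares each active edge at each level of $D$ to be *open* or *closed*. All edges of $q$ must be open at $\operatorname{lo}(q)$.

The intended meaning is that a query is answered by a noisy sum over its open edges, together with separate noisy counts for its closed edges. Changing the status of an edge uses up some accuracy of the query and some privacy of the item.

A *step* is a covering pair $\ell<\ell'$ in $D$, and a *path* is an increasing sequence of consecutive steps. A *flip* is a step together with an edge that is active at both ends and changes status. A schedule has *cost at most $T$* if its flips can be given positive weights such that:

1. On every path, the flips at any one query have total weight at most $1$.
2. On every path, the reciprocal weights of the flips at any one item sum to at most $T$.
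3. At every level of $D$, each item has at most $T$ open edges.

**Lemma 4.1.** *If there is a schedule of cost at most $T$, then $\Pi(L)\ge\Delta/(16T)$.*

The family in the proof is in the spirit of Foguel's (1964) operator. We also use the theorem of Marcus, Spielman and Srivastava (2015): the edges of any $\Delta$-regular bipartite graph can be signed so that the signed biadjacency matrix $\sigma$ satisfies $\|\sigma\|\le2\sqrt{\Delta-1}$.

*Proof.* Fix such a signing. For $\ell\in D$ consider all paths ending at $\ell$, including the empty one. Let $2-s_q(\ell)$ be the largest total weight of the flips at $q$ on such a path. Let $\lambda_z(\ell)$ be the largest total reciprocal weight of the flips at $z$. Then $1\le s_q\le2$ and $0\le\lambda_z\le T$.

Let $f_{q,\ell}(x)$ be the sum of $\sigma_{qz}x_z$ over the edges of $q$ that are open at $\ell$. Fix $\delta>0$. The mechanism at $\ell\in D$ releases the following quantities with independent standard Gaussian noise:

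- $\delta\sqrt{\lambda_z(\ell)}\,x_z$ for every item $z$;
- $\delta f_{q,\ell}(x)/\sqrt{s_q(\ell)}$ for every query $q$ with $\operatorname{lo}(q)\le\ell$.

Thus
$$x^{\mathsf T}P_\ell x=\delta^2\Big(\sum_z\lambda_z(\ell)x_z^2+\sum_{q:\operatorname{lo}(q)\le\ell}\frac{f_{q,\ell}(x)^2}{s_q(\ell)}\Big),$$
and $\rho_\ell\le\delta^2T$. Outside $D$, let $P_\ell$ be one sufficiently large multiple of the identity.

*The family is monotone.* Since $D$ is closed downwards, it suffices to check a step $\ell<\ell'$. Let $\operatorname{lo}(q)\le\ell$. Let $F$ be the set of items whose edges to $q$ flip in this step, and let $\omega_{qz}$ be the weights of these flips. Extending paths by the step shows that $s_q(\ell)\ge s_q(\ell')+\sum_{z\in F}\omega_{qz}$. Also $f_{q,\ell}(x)=f_{q,\ell'}(x)+\sum_{z\in F}\pm x_z$. By Cauchy–Schwarz, for every real vector $x$,
$$\frac{f_{q,\ell}(x)^2}{s_q(\ell)}\le\frac{f_{q,\ell'}(x)^2}{s_q(\ell')}+\sum_{z\in F}\frac{x_z^2}{\omega_{qz}}.$$
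Sum this over $q$. The resulting coefficient of $x_z^2$ in the last term is at most $\lambda_z(\ell')-\lambda_z(\ell)$. Queries that first appear at $\ell'$ add nonnegative terms. Hence $P_\ell\preceq P_{\ell'}$.

*Every release is expensive.* Take $C>\Pi(L)$ and a release as in Definition 2.4. Let $Z_q$ be the coordinate for $q$ in $Y_{\operatorname{lo}(q)}$. At that level all edges of $q$ are open and $s_q=2$. So $Z_q$ has variance one and mean $\delta\sum_z\sigma_{qz}x_z/\sqrt2$.

Lemma 3.4 at $\operatorname{hi}(z)$ gives $S_z$ with $\|S_z\|^2\le e^{2C\delta^2T}-1$ and $\langle Z_q,S_z\rangle=\delta\sigma_{qz}/\sqrt2$ on every edge. With $N$ vertices on each side,
$$\frac{\delta N\Delta}{\sqrt2}=\sum_{q,z}\sigma_{qz}\langle Z_q,S_z\rangle\le2\sqrt\Delta\cdot N\sqrt{e^{2C\delta^2T}-1}.$$
Squaring and letting $\delta\to0$ gives $C\ge\Delta/(16T)$. ∎

The second part of the proof uses only the means and variances of the $Z_q$. The bound therefore also applies if analysts accept arbitrary unbiased estimates with the prescribed variance.

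### 4.2 A Planar Configuration

A *configuration* is a finite set of points with two linear orders, horizontal and vertical, and a family of subsets called queries. The points will be our items. We build a configuration by a product that resembles the tree hypergraphs of Pach, Tardos and Tóth (2007).

For configurations $A$ and $B$, the points of $A\star B$ are the pairs $(g,p)$ with $g\in B$ and $p:B\to A$.

- Fixing $p$ and varying $g$ gives a copy of $B$.
- Fixing $g$ and all values of $p$ except $p(g)$ gives a copy of $A$.

The queries of $A\star B$ are the queries of all these copies. Each point $z$ lies in one copy of $A$ and one copy of $B$, and the two meet only in $z$. In a given direction, let $A^-,B^-$ be their parts before $z$ and $A^+,B^+$ their parts after $z$. An inequality between sets is meant to hold for all pairs of elements, and empty sets are skipped.

**Lemma 4.2.** *In each direction, $A\star B$ can be ordered so that all copies keep their own order and any chosen one of the following patterns holds at every point $z$.*

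| Pattern | Order |
|---|---|
| nested | $B^-<A^-<z<A^+<B^+$, and each copy of $A$ is an interval |
| skew | $A^-<B^-<z<A^+<B^+$ |
| reverse skew | $B^-<A^-<z<B^+<A^+$ |

*Proof.* For the nested pattern, sort by $g$, then by the copy of $A$, then by $p(g)$.

For the skew pattern, list $B$ as $g_1>g_2>\cdots$. Give $(g_i,p)$ the key
$$(p(g_1),\dots,p(g_i),\infty,\dots,\infty)$$
of length $|B|$. Sort lexicographically, breaking ties arbitrarily. Consider $z=(g_i,p)$. The keys in $A^-$ and $A^+$ first differ from the key of $z$ at position $i$, where they are smaller and larger respectively. The keys in $B^-$ first differ from it at position $i+1$, where they are smaller. The keys in $B^+$ first differ from it by having $\infty$ at a position at most $i$. This gives the pattern.

For the reverse skew pattern, reverse both input orders, use the skew order, and reverse the result. ∎

Fix an integer $h\ge2$, and put $V=h^2$ and $r=h^3$. Let $C_0$ have the points $(i,j)\in[r]^2$, which form a single query. Order them lexicographically by $(i,j)$ horizontally and by $(i,-j)$ vertically. The longest increasing and decreasing subsequences have $r$ points. The leftmost, rightmost and lowest points are distinct.

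For a configuration $B$, define $B^{(1)}=B$ and $B^{(i)}=B^{(i-1)}\star B$. We take three such powers, using the following patterns in each product.

| Configuration | Horizontal | Vertical | Index of the factor |
|---|---|---|---|
| $C_1=C_0^{(V)}$ | skew | reverse skew | $w$ |
| $C_2=C_1^{(V)}$ | skew | skew | $v$ |
| $C_3=C_2^{(V)}$ | nested | skew | $u$ |

Every query of $C_3$ is a copy of $C_0$. Every point lies in exactly one query for each *label* $(u,v,w)\in[V]^3$. The incidence graph is therefore regular of degree $\Delta=V^3=r^2=h^6$. Use the horizontal and vertical ranks as coordinates.

For an edge $(q,z)$, the *left arm* is the smallest interval containing the horizontal coordinates of the points of $q$ to the left of $z$. Define the *right*, *lower* and *upper* arms in the same way. Arms may be empty.

**Lemma 4.3.** *Fix a point $z$ of $C_3$.*

(a) *The nonempty arms of each kind at $z$ are pairwise disjoint. In increasing order of coordinate, they are sorted lexicographically by*
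$$\text{left: }(-u,v,w),\qquad\text{right: }(u,v,w),\qquad\text{lower and upper: }(u,v,-w).$$

(b) *For each $u\ge2$ there is a horizontal interval $J_u$ that contains all queries at $z$ whose first label is less than $u$. For each query at $z$ with first label $u$, the left and right arms avoid $J_u$, and the upper arm lies above every point of $C_3$ in $J_u$.*

*Proof.* A point of $B^{(V)}$ lies in copies $B_1,\dots,B_V$ of the successive factors. The copies $B_1,\dots,B_{i-1}$ are contained in its copy of $B^{(i-1)}$. By Lemma 4.2, the sets $B_i^-$ therefore increase with $i$ in the skew pattern and decrease in the other two. The sets $B_i^+$ decrease with $i$ in the reverse skew pattern and increase in the other two. Applying this to the three powers gives (a).

For (b), take the copy of $C_2^{(u-1)}$ containing $z$. All horizontal products in the last power are nested, so this copy fills an interval $J_u$. The statements about the arms are the nested and skew patterns of the product $C_2^{(u-1)}\star C_2$. ∎

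### 4.3 A Schedule of Small Cost

Let $n\ge|C_3|$. Reversing the second coordinate of $[n]^3$, we write a level as $(a,b,y)$, where moving up increases $a$ and $y$ and decreases $b$. Picture this level as the rectangle $[a,b]\times[y,\infty)$, which shrinks along a path.

For a point $z=(z_1,z_2)$, put $\operatorname{hi}(z)=(z_1,z_1,z_2)$. Let $\operatorname{lo}(q)$ be the smallest such rectangle containing $q$. Then $D$ consists of the levels whose rectangle contains a point of $C_3$. Each step changes one coordinate by one.

The *horizontal gap* of an edge $(q,z)$ is the open interval between the horizontal predecessor and successor of $z$ in $q$. A missing neighbor is replaced by $-\infty$ or $+\infty$. The *vertical gap* is defined likewise. We call $a$ or $b$ *near* if it lies in the horizontal gap, and $y$ *near* if it lies in the vertical gap.

**The schedule.** An active edge is closed exactly when at least two of $a,b,y$ are near.

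At $\operatorname{lo}(q)$, the coordinates $a$, $b$ and $y$ are near only for the leftmost, rightmost and lowest point of $q$ respectively. These points are distinct, so all edges of $q$ are open there. Along a path each coordinate enters and leaves a gap at most once, so an edge flips at most six times.

A flip has *type I* if $y$ is near at neither end of the step, and *type II* otherwise.

**Lemma 4.4.** *On any path, a query has at most $12$ flips of type I and at most $54r$ flips in total.*

*Proof.* Every flip has a closed end, so we count the edges of the query that are closed somewhere on the path.

If $a$ and $b$ are both near, they stay near until the end of the path. A value lies in at most two horizontal gaps of the query, so this happens for at most two edges. All flips of type I belong to these edges.

Next consider the edges for which $a$ and $y$ are near simultaneously. Split them into four classes by the parities of their horizontal and vertical ranks within the query. Within a class, the horizontal gaps are disjoint, and so are the vertical gaps. Both $a$ and $y$ increase along the path, so each class is an increasing subsequence of $C_0$. There are thus at most $4r$ such edges. The same argument with decreasing subsequences handles $b$ and $y$.

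In total at most $8r+2\le9r$ edges are ever closed. ∎

**Lemma 4.5.** *On any path, at most $3V^2$ edges of an item are ever open, and the item has at most $36V$ flips of type II.*

*Proof.* Fix an item $z$. For an active edge, if $a$ or $b$ is not near, it lies in the left or right arm. If $y$ is not near, it lies in the lower arm, in the upper arm, or above a nonempty upper arm. Call an active edge *exposed* if at least two of $a,b,y$ lie in its arms.

*At most $6V$ edges are ever exposed.* If $a$ is in the right arm or $b$ is in the left arm, then all of $[a,b]$ is in that arm and stays there. The arms are disjoint, so this accounts for at most one edge. The other exposed edges fall into five cases:

- $a$ is in the left arm and $b$ is in the right arm;
- $a$ is in the left arm and $y$ is in the lower arm, or in the upper arm;
- $b$ is in the right arm and $y$ is in the lower arm, or in the upper arm.

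By Lemma 4.3(a), the three coordinates meet these arms in the following lexicographic orders of labels:
$$a:\ (-u,v,w),\qquad b:\ (-u,-v,-w),\qquad y:\ (u,v,-w).$$
The edges in one case, sorted by time, must increase in both relevant orders. Any two of these three orders have the same sign in exactly one position. Any two labels in the case must therefore first differ in that position. So each case has at most $V$ edges, and the total is at most $5V+1\le6V$.

*At most $V^2$ edges are ever open without being exposed.* At such a moment, one of $a,b$ lies in an arm and $y$ is above a nonempty upper arm. Suppose this happens to two edges with first labels $u<u'$, at levels $\ell$ and $\ell'$ of the path respectively. We apply Lemma 4.3(b) to $J_{u'}$.

The first edge is active at $\ell$, so $[a,b]\subseteq J_{u'}$ there. At $\ell'$, one of $a,b$ is outside $J_{u'}$. Hence $\ell$ comes later than $\ell'$. But already at $\ell'$ the coordinate $y$ is above every point in $J_{u'}$. The rectangle of $\ell$ then contains no point, contradicting $\ell\in D$. So all these edges have the same first label, and there are at most $V^2$ of them.

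Together, at most $V^2+6V\le3V^2$ edges are ever open.

Finally, consider the open end of a flip of type II. If $y$ is near there, then $a$ and $b$ lie in arms. Otherwise $y$ is near at the other end of the step. It is then an endpoint of the vertical gap, so it lies in an arm, as does at least one of $a,b$. In both cases the edge is exposed. This gives at most $6\cdot6V$ flips of type II. ∎

*Proof of Theorem 1.3.* The statement for $[n]^2$ follows from Corollary 3.2 and Lemma 2.3. For $[n]^3$, give weight $1/24$ to flips of type I and weight $1/(108r)$ to flips of type II. By Lemma 4.4, the total weight at a query is at most one on every path. By Lemma 4.5, an item has at most $3V^2$ open edges at any level, and its reciprocal weights on a path sum to at most
$$24\cdot18V^2+108r\cdot36V\le4320\,h^5.$$
So the schedule has cost at most $4320h^5$, while $\Delta=h^6$. Lemma 4.1 gives $\Pi([n]^3)\ge h/69120$ for all $n\ge|C_3|$. Since $h$ is arbitrary, the theorem follows. ∎

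## 5 Applications

We now prove Theorem 1.4. The upper bounds combine Algorithm 1 with a factorization across clearance levels. The lower bounds use a simple special case of Lemma 4.1.

### 5.1 A Factorization Mechanism over Clearance Levels

For a finite order $Q$, let $\zeta(i,j)=1$ if $i\le j$ and $\zeta(i,j)=0$ otherwise. A *triangular factorization of cost $\Gamma$* is an identity $\zeta=EF$ in which $E(i,j)=F(i,j)=0$ unless $i\le j$, the rows of $E$ have norm at most one, and the columns of $F$ have squared norm at most $\Gamma$.

**Lemma 5.1.** *If $L_0$ has an insertion order and $Q$ has a triangular factorization of cost $\Gamma$, then $\Pi(L_0\times Q)\le\Gamma$.*

*Proof.* Extend the given Gaussian family to real inputs. For each $\mu\in Q$, consider Algorithm 1 on the slice $L_0\times\{\mu\}$ with the kernels of Lemma 2.3. Each bridge is a linear function of its arguments plus independent centered Gaussian noise. The slice release therefore has the form $(A_{(s,\mu)}x+Z^\mu_s)_{s\in L_0}$, where $Z^\mu$ is jointly Gaussian and its law does not depend on $x$.

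Draw the $Z^\mu$ independently and release
$$Y_{(s,i)}=A_{(s,i)}x+\sum_{\mu\ge i}E(i,\mu)\,T_{(s,i),(s,\mu)}Z^\mu_s+W_{(s,i)}.$$
The sum has covariance at most $I$. We let $W_{(s,i)}$ be independent Gaussian noise that completes the covariance to $I$, so the marginals are correct.

Fix a level $(t,j)$. For $(s,i)\le(t,j)$ we have $\sum_\mu E(i,\mu)F(\mu,j)=1$, and hence
$$Y_{(s,i)}=\sum_{\mu\ge i}E(i,\mu)\,T_{(s,i),(s,\mu)}\big(F(\mu,j)A_{(s,\mu)}x+Z^\mu_s\big)+W_{(s,i)}.$$
For fixed $\mu$, the expressions in parentheses with $s\le t$ form the slice release below $t$ on the input $F(\mu,j)x$. By losslessness they are jointly $F(\mu,j)^2\rho_{(t,\mu)}$-zCDP. Whenever $F(\mu,j)\ne0$ we have $\rho_{(t,\mu)}\le\rho_{(t,j)}$. Composition over $\mu$ gives the budget $\Gamma\rho_{(t,j)}$. ∎

For $Q=[n]$, use the square-root factorization from continual counting (Fichtenberger et al., 2023). The upper triangular Toeplitz matrix with entries $c_t=4^{-t}\binom{2t}{t}$ squares to $\zeta$, and $c_t^2\le1/(\pi t)$ for $t\ge1$. After rescaling the two factors, the cost is at most $(1+(1+\ln n)/\pi)^2$.

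For $Q=\{0,1\}$, the factorization
$$\begin{pmatrix}1&1\\0&1\end{pmatrix}=\begin{pmatrix}\sqrt3/2&1/2\\0&1\end{pmatrix}\begin{pmatrix}2/\sqrt3&1/\sqrt3\\0&1\end{pmatrix}$$
has cost $4/3$. Costs multiply under Kronecker products. Taking $L_0$ to be the product of the first two chains proves both upper bounds of Theorem 1.4. It also gives $\Pi([n]^3)=O(\log^2n)$.

### 5.2 Lower Bounds for Grids and Compartments

**Lemma 5.2.** *Suppose a finite vector space has $\Delta\ge2$ subspaces of $\Delta$ elements each, any two of which share at most $t\ge1$ elements. Let the queries be the vectors and the items be the cosets of these subspaces. If levels of $L$ can be assigned so that $\operatorname{lo}(q)\le\operatorname{hi}(z)$ exactly when $q\in z$, then $\Pi(L)\ge\Delta/(16t)$.*

*Proof.* The incidence graph is $\Delta$-regular. Close an active edge $(q,z)$ at $\ell$ exactly when $z$ is the only item with $\ell\le\operatorname{hi}(z)$. All edges of $q$ are then open at $\operatorname{lo}(q)$.

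If $\ell\le\operatorname{hi}(z')$ for some $z'\ne z$, every active edge of $z$ comes from a vector in $z\cap z'$. So there are at most $t$ of them. In particular an item has at most $t$ open edges.

Along a path, the set of items above the current level shrinks and stays nonempty. All flips therefore occur in one step and at one item, and there are at most $t$ of them. With unit weights the schedule has cost at most $t$, and Lemma 4.1 applies. ∎

**Grids.** We use the nets of Faure (1982). Point sets of this kind also appear in range searching lower bounds (Chazelle, 1990).

Let $d=\lfloor k/2\rfloor$ and let $m$ be large. Choose a prime $p\ge d$ between $\frac12\binom{m+d-2}{d-1}$ and $\binom{m+d-2}{d-1}$. The vectors are the polynomials over $\mathbb F_p$ of degree less than $m$. Choose $p$ tuples $(m_1,\dots,m_d)$ of nonnegative integers with sum $m-1$. For each tuple, take the subspace spanned by $\prod_{i=1}^d(X-i)^{m_i}$. These are $p$ distinct lines, so $\Delta=p$ and $t=1$.

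Map each polynomial to a point of $\{0,\dots,p^m-1\}^d$ as follows. The base-$p$ digits of coordinate $i$, most significant first, are its coefficients in increasing powers of $X-i$. A coset fixes the first $m_i$ digits of coordinate $i$ for each $i$. It therefore consists exactly of the polynomials whose points lie in an axis-parallel box.

If $p^m\le n$, boxes ordered by inclusion embed in $[n]^{2d}$, and hence in $[n]^k$. Treating points as degenerate boxes, Lemma 5.2 gives $\Pi([n]^k)\ge p/16=\Omega(m^{d-1})$. For fixed $k$ we may take $m=\Theta(\log n/\log\log n)$.

**Compartments.** We may assume that $k$ is large. Let $m$ be the largest multiple of $8$ with $2m\le k$. Put $\Delta=2^{m/8}$ and $\kappa=5m/8$.

A Hamming ball of radius $m/4$ has at most $2^{0.82m}$ elements. We can therefore greedily choose $2\Delta$ subsets $I\subseteq[m]$ of size $m/2$ whose pairwise symmetric differences have size at least $m/4$. The union of any two has size at least $\kappa$.

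Choose $M\in\mathbb F_2^{m\times\kappa}$ uniformly at random, and let $M_I$ denote its rows in $I$. We need two properties.

- The rows of $M_I$ are dependent with probability at most $2^{m/2-\kappa}=1/\Delta$. So with probability at least $1-2/\Delta$, at least $\Delta$ of the chosen sets have independent rows.
- There are at most $4\cdot2^{s(\kappa-s)}$ subspaces of dimension $s$ in $\mathbb F_2^\kappa$. A fixed set of $\kappa$ rows thus has a kernel of dimension at least $s$ with probability at most $4\cdot2^{-s^2}$. For $s=\lceil\sqrt{m+4}\rceil$, with probability at least $3/4$ this happens for no set of $\kappa$ rows.

Fix a matrix with both properties, and keep $\Delta$ sets $I$ with independent rows. The subspaces $\ker M_I$ have $\Delta$ elements each, and any two share at most $2^s$ elements.

Identify $2m$ of the compartments with $[m]\times\mathbb F_2$, and use a single rank. Assign to a vector $q$ the compartments $\{(i,(Mq)_i):i\in[m]\}$. Assign to the coset $\{q:M_Iq=c\}$ the compartments
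$$\{(i,c_i):i\in I\}\cup\big(([m]\setminus I)\times\mathbb F_2\big).$$
The first set is contained in the second exactly when $q$ lies in the coset. Lemma 5.2 gives the lower bound $\Delta/2^{s+4}=2^{k/16-O(\sqrt k)}$. This completes the proof of Theorem 1.4. ∎

## 6 Conclusion and Open Questions

Sampling a release between two neighbors, as Andersson et al. do on a chain, works on every finite order for which a general lossless guarantee is possible. In particular, accuracy can be combined with one further ordered parameter, or with a hierarchy, at no cost. A third parameter makes the worst-case cost unbounded, and compartments make it exponential.

Our three-parameter configuration is built from iterated towers, so its lower bound grows extremely slowly. The true growth of $\Pi([n]^3)$ remains open, as do the exact exponents in Theorem 1.4. We have not determined the corresponding prices under pure differential privacy.

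The lower bounds concern worst-case families. If the matrices $P_\ell$ commute, running the scalar Gaussian release in each common eigendirection is lossless on any order. It would be useful to know which natural workloads with noncommuting matrices still admit a small overhead.
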